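# A Square-Root Law for Incremental Projection onto Affine Constraints under Nearly Unbiased Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random projection onto $m\ge3$ closed affine subspaces of a Hilbert space, with no objective function and no linear regularity. At step $k$ a batch of $M_k$ constraints is drawn, and each draw gives every constraint conditional probability at least $\rho_k/m$, where $\rho_k\le1/2$. Put $q_k=\rho_k/m$ if the sampled projections are averaged, and $q_k=1-(1-\rho_k/m)^{M_k}$ if the most distant one is used. For nonincreasing $q_k$, we prove that the iterates converge in norm almost surely on every instance if and only if $\sum_k\sqrt{q_k}/(k+1)=\infty$. For constant parameters and starting points with Lagrange multipliers, the worst-case convergence exponent is $\Theta(\sqrt{\rho/m})$ for averaging, whatever the batch size, and $\Theta(\min\{1,\sqrt{M\rho/m}\})$ for the max-distance rule. The lower bounds use only three nontrivial subspaces, and sampling probabilities fixed in advance.

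## 1 Introduction

The subject of this paper is the *feasibility problem*

$$\text{find } x\in X=\cap_{i=1}^mX_i, \tag{1}$$

where the $X_i$ are closed affine subspaces of a real Hilbert space $H$ and $X\neq\emptyset$. The *Incremental Constraint Projection Method* (ICPM) [3, 4] minimizes a function over an intersection by alternating gradient steps with projections onto one random constraint. For problem (1) it becomes

$$x_{k+1}=\Pi_{\omega_k}x_k. \tag{2}$$

Liu, Gu and Wang [1] proposed drawing several constraints at each step (see also [2]). Their scheme ICAPM averages the projections, and their scheme MDPM keeps the most distant one. They allow *nearly unbiased* sampling, in which every constraint has conditional probability at least $\rho/m$. Under linear regularity, they obtain the same order of convergence for all the schemes, with $\rho$ and the batch size entering only the coefficients.

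The regularity constant can be arbitrarily large in $\Re^n$ and infinite in a Hilbert space, so it is natural to ask for guarantees that do not involve it. We restrict to affine sets because, for general convex sets, norm convergence already fails with two constraints [5]. For affine sets, two extremes are understood.

At one extreme the order is uniformly random or nearly periodic, and the iterates converge in norm [10, 11]. If the starting point has Lagrange multipliers, the squared error is $O(1/k)$ for the cyclic order [12] and for uniform sampling (Section 4.1). At the other extreme the order is arbitrary. The iterates still converge weakly [6], but Paszkiewicz [7] showed that norm convergence can fail for five subspaces, and Kopecká and Müller [8] showed this for three (see also [9]).

Nearly unbiased sampling lies between these extremes, which raises two questions:

- How much uniform randomness is needed for convergence, and what rate does it give?
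- Can sampling multiple constraints compensate for a lack of it?

We answer both in terms of one quantity. Let $q_k=\rho_k/m$ for ICPM and ICAPM, and let $q_k=1-(1-\rho_k/m)^{M_k}$ for MDPM. Define

$$S_k=\sum_{j<k}\frac{\sqrt{q_j}}{j+1}. \tag{3}$$

Suppose that $m\ge3$, $\rho_k\le1/2$, and $q_k$ is nonincreasing. We prove the following.

1. Almost sure norm convergence holds on every instance exactly when $S_\infty=\infty$. Thus $q_k\asymp(\log k)^{-2}$ is enough, and $q_k\asymp(\log k)^{-2-\epsilon}$ is not.
2. For constant $q_k=q$ and starting points with multipliers, the worst-case exponent of the mean squared error is $\Theta(\sqrt q)$. A batch of size $M\le m/\rho$ therefore raises the exponent of MDPM by a factor of order $\sqrt M$, and leaves the order of the exponent of ICAPM unchanged. For $m=3$, no other weighting improves on the exponent of MDPM by more than a constant factor.
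3. The effect is exponentially large in finite dimension. With $\rho=1/2$, bounded multipliers and dimension $O(m^{3/2})$, ICPM and ICAPM can need $\exp(\Omega(\sqrt m))$ steps to halve the error. Uniform sampling needs $O(m)$ steps on the same subspaces.

The closest results come from greedy approximation. Temlyakov [16] proved that the weak greedy algorithm with weakness parameters $t_k$ converges if $\sum t_k/k=\infty$. Livshitz and Temlyakov [17] proved necessity for monotone parameters and general dictionaries. Borodin and Kopecká [13, 14] applied this theory to remotest and remote projections, and Klusowski and Siegel [18] determined the sharp exponent of the pure greedy algorithm. Our upper bound is a stochastic version of the arguments in [15, 16].

Our main contribution is the matching lower bound. Examples with general dictionaries use infinitely many hyperplanes, which cannot all have probability at least $\rho/m$. We take two ideas from [7–9]: rotating a vector slowly through successive right angles, and using separated time scales to imitate many projections by a few. To reach the threshold, the imitation must also tolerate unscheduled projections at the largest possible frequency. We achieve this with a network modelled on switched-capacitor circuits and tree decoders. A different physical picture, heat exchange, was used by Komisarski [19] for products of conditional expectations.

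Section 2 recalls the algorithms, and Section 3 gives the assumptions and two lemmas. Section 4 proves the upper bounds. Section 5 proves the lower bounds and combines the two. Section 6 concludes, and the appendix draws a consequence for deterministic products.

## 2 Algorithms

Algorithm 1 is the framework of [1] applied to problem (1). The batch sizes $M_k$ are deterministic.

> **Algorithm 1: Projection by sampling multiple constraints**
>
> Choose $x_0\in H$. For $k=0,1,2,\ldots$:
>
> (1) Draw indices $\omega_{k,1},\ldots,\omega_{k,M_k}$ from $\{1,\ldots,m\}$.
>
> (2) Choose a probability vector $w_k=(w_{k,1},\ldots,w_{k,m})$ supported on the drawn indices.
>
> (3) Set $x_{k+1}=T_kx_k$, where $T_k=\sum_iw_{k,i}\Pi_i$ and $\Pi_i$ is the projection onto $X_i$.

ICPM is the case $M_k=1$. In the *Incremental Constraint Averaging Projection Method* (ICAPM), $w_{k,i}$ is the fraction of the draws equal to $i$. In the *Max Distance Projection Method* (MDPM), all the weight goes to a drawn set that is farthest from $x_k$, with ties broken arbitrarily.

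## 3 Assumptions and Preliminaries

Let $x^*=\Pi_Xx_0$ and $e(x_k)=\|x_k-x^*\|$. We translate so that $x^*=0$, which makes every $X_i$ a linear subspace. Write

$$N_i=X_i^\perp,\qquad Q_i=I-\Pi_i,\qquad d_i(x)=\|Q_ix\|.$$

Then $x_0$ lies in $X^\perp$, the closure of $N_1+\cdots+N_m$. Let $\mathscr F_k$ be the history before the draws of step $k$. The letter $C$ denotes an absolute constant that may change from line to line.

**Assumption 1 (Nearly Unbiased Sampling)** *Given $\mathscr F_k$, the draws of step $k$ are independent, and*

$$P(\omega_{k,j}=i\mid\mathscr F_k)\ge\rho_k/m\quad\text{for all } i,j,$$

*where $\rho_k\in(0,1]$ is deterministic.*

For constant $\rho_k$ this is the sampling condition of [1].

**Assumption 2 (Multipliers)** *There are $\mu_i\in N_i$ with $x_0-x^*=\sum_i\mu_i$ and $\sum_i\|\mu_i\|\le B$.*

The $\mu_i$ are Lagrange multipliers for the problem of projecting $x_0$ onto $X$. This is the condition on the starting point used in [12, 13]. By an *instance* we mean a space, subspaces, a starting point and a sampling law. The numbers $q_k$ and $S_k$ are those of Section 1.

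**Lemma 1 (Basic Iterative Bounds)** *For every $x\in H$,*

$$\sum_iw_{k,i}d_i(x)^2\le\|x\|^2-\|T_kx\|^2\le2\sum_iw_{k,i}d_i(x)^2. \tag{4}$$

*Under Assumption 1, each of ICPM, ICAPM and MDPM satisfies*

$$\mathbf E\Big[\sum_iw_{k,i}d_i(x_k)^2\,\Big|\,\mathscr F_k\Big]\ge q_k\max_id_i(x_k)^2. \tag{5}$$

**Proof** The first inequality in (4) follows from convexity of the squared norm. The second follows by expanding $\|x-\sum_iw_{k,i}Q_ix\|^2$.

For (5) we argue as in [1, Lemma 2]. Fix a set farthest from $x_k$. In ICPM and ICAPM its expected weight is at least $q_k$. In MDPM it is drawn with probability at least $q_k$. ∎

The next lemma reduces a lower bound to the construction of one deterministic curve. Let $(i_k)_{k_0\le k<k_1}$ be a word in the letters $1,2,3$. A *path* along this word is a sequence $z_{k_0},\ldots,z_{k_1}$ with $\Delta_k:=z_{k+1}-z_k\in N_{i_k}$. Its *$q$-cost* is

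$$\mathcal C=\sum_{k_0\le k<k_1}\Big(d_{i_k}(z_k)^2+\|\Delta_k\|^2+q\sum_{i=1}^3d_i(z_k)^2\Big). \tag{6}$$

**Lemma 2 (Tracking a Path)** *Let $X_i=H$ for $i>3$. Suppose that for $k_0\le k<k_1$ the mean weights $\bar w_{k,i}=\mathbf E[w_{k,i}\mid\mathscr F_k]$ satisfy*

$$\bar w_{k,i_k}\ge\tfrac14,\qquad \bar w_{k,i}\le q\quad\text{for } i\in\{1,2,3\}\setminus\{i_k\}. \tag{7}$$

*Take a deterministic path with $\|z_{k_0}\|=1$ and $q$-cost $\mathcal C$. Put $y_{k_0}=z_{k_0}$ and $y_{k+1}=T_ky_k$. Then*

$$\mathbf E[\langle y_{k_1},z_{k_1}\rangle\mid\mathscr F_{k_0}]\ge\|z_{k_1}\|-101\,\mathcal C.$$

**Proof** Let $h_k=y_k-z_k$. Fix $k$, write $i=i_k$, and omit the subscript $k$. For every index $l$,

$$\Pi_ly-z_{k+1}=\Pi_lh-Q_lz-\Delta.$$

The first two terms are orthogonal, and $\Delta\in N_i$. Hence

$$\begin{aligned}\|\Pi_ly-z_{k+1}\|^2&\le\|h\|^2-d_l(h)^2+d_l(z)^2+\|\Delta\|^2+2\|\Delta\|\big(d_i(h)+d_l(h)+d_l(z)\big)\\&\le\|h\|^2-\tfrac34d_l(h)^2+\tfrac1{16}d_i(h)^2+2d_l(z)^2+22\|\Delta\|^2.\end{aligned}$$

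Average with the weights $w_l$, use convexity, and condition on $\mathscr F_k$. By (7), $\frac1{16}d_i(h)^2\le\frac14\sum_l\bar w_ld_l(h)^2$. Summing over $k$ gives

$$\mathbf E\|h_{k_1}\|^2+\tfrac12\sum_{k,l}\mathbf E[\bar w_{k,l}d_l(h_k)^2]\le22\,\mathcal C,$$

where expectations are conditional on $\mathscr F_{k_0}$. By (4) and $d_l(y)^2\le2d_l(h)^2+2d_l(z)^2$,

$$1-\mathbf E\|y_{k_1}\|^2\le4(44+1)\,\mathcal C.$$

Now use $2\langle y,z\rangle=\|y\|^2+\|z\|^2-\|h\|^2$ and $1+\|z\|^2\ge2\|z\|$ at time $k_1$. ∎

## 4 Convergence and Convergence Rate

### 4.1 Uniform Sampling

The following benchmark is the usual argument for randomized coordinate descent [20], applied to the multipliers.

**Proposition 1 (Uniform Sampling)** *Under Assumption 2 and uniform sampling, ICPM and ICAPM satisfy $\mathbf E[e^2(x_k)]\le mB^2/(k+1)$.*

**Proof** Put $\mu_{0,i}=\mu_i$ and $\mu_{k+1,i}=\mu_{k,i}-w_{k,i}Q_ix_k$, so that $x_k=\sum_i\mu_{k,i}$. Let $V_k=\|x_k\|^2+\sum_i\|\mu_{k,i}\|^2$. By (4),

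$$V_{k+1}\le V_k-2\sum_iw_{k,i}\langle\mu_{k,i},x_k\rangle.$$

The conditional mean of the right side is $V_k-\frac2m\|x_k\|^2$. Since $V_0\le2B^2$, we get $\sum_k\mathbf E\|x_k\|^2\le mB^2$. The terms of this sum are nonincreasing. ∎

### 4.2 Nearly Unbiased Sampling

**Theorem 1 (Upper Bound)** *Run ICPM, ICAPM or MDPM under Assumption 1, with $q_k$ nonincreasing. Write $x_0-x^*=\xi+\sum_i\mu_i$ with $\mu_i\in N_i$, and let $B\ge\|\xi\|+\sum_i\|\mu_i\|$. Then*

$$\mathbf E[e^2(x_k)]\le\|\xi\|\,e(x_0)+2B^2\exp(-S_k/16). \tag{8}$$

*If $S_\infty=\infty$, then $x_k\to x^*$ in norm almost surely, for every $x_0$.*

**Proof** Scale so that $B=1$. Define

$$D_k^2=\sum_iw_{k,i}d_i(x_k)^2,\qquad R_k^2=\mathbf E D_k^2,\qquad A_k=\mathbf E\|x_k\|^2-\|\xi\|\|x_0\|.$$

By (4), $A_{k+1}\le A_k-R_k^2$ and $\sum_kR_k^2\le1$. Take the inner product of

$$x_k=\xi+\sum_i\mu_i-\sum_{j<k}\sum_iw_{j,i}Q_ix_j$$

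with $x_k$. This gives

$$\|x_k\|^2\le\|\xi\|\|x_0\|+\Big(1+\sum_{j<k}D_j\Big)\max_id_i(x_k).$$

Let $b_k=(k+1)^{1/4}+\sum_{j<k}R_j$. The Cauchy–Schwarz and Minkowski inequalities, together with (5), yield

$$\sqrt{q_k}\,A_k\le b_kR_k. \tag{9}$$

Set $\varphi_0=1$ and $\varphi_{j+1}=\varphi_j(b_{j+1}/b_j)^{\sqrt{q_j}/2}$. Since $b_j\le2\sqrt{j+1}$, we have $\varphi_j\le b_j^{1/2}\le\sqrt2(j+1)^{1/4}$. Also $b_{j+1}-b_j=R_j+\delta_j$ with $0\le\delta_j\le\frac14(j+1)^{-3/4}$.

If $A_k\le0$, then (8) holds. Otherwise $A_j>0$ for all $j\le k$. For $j<k$, Bernoulli's inequality and (9) give

$$A_{j+1}\varphi_{j+1}\le\varphi_j\Big(A_j-R_j^2+\tfrac12R_j(R_j+\delta_j)\Big)\le\varphi_jA_j+\tfrac18\varphi_j\delta_j^2.$$

The last terms sum to less than $1$, so $A_k\varphi_k\le2$.

We have $\log b_j\ge\frac14\log(j+1)$, with equality at $j=0$. Since $q_j$ is nonincreasing, summation by parts gives

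$$\log\varphi_k\ge\frac18\sum_{j<k}\sqrt{q_j}\log\frac{j+2}{j+1}\ge\frac{S_k}{16}.$$

This proves (8).

For arbitrary $x_0$, the vector $\xi$ can be chosen arbitrarily small. So $S_\infty=\infty$ implies $\mathbf E\|x_k\|^2\to0$. Since $\|x_k\|$ is nonincreasing on every sample path, it tends to zero almost surely. ∎

## 5 Instability under Biased Sampling

We now show that Theorem 1 is sharp up to the constant in the exponent.

**Theorem 2 (Lower Bounds)** *There are absolute constants $q_*>0$ and $C$ with the following property. Let $m\ge3$ and $\rho_k\le1/2$. Fix the batch sizes and one of ICPM, ICAPM and MDPM, and suppose that $q_k$ is nonincreasing.*

*(a) If $q_0\le q_*$, there is an instance satisfying Assumptions 1 and 2, with $e(x_0)=1$ and $B\le C$, such that*

$$\mathbf E[e(x_k)]\ge\tfrac34\exp(-CS_k)\quad\text{for all }k.$$

*(b) If $S_\infty<\infty$, then for every $\delta>0$ there is an instance satisfying Assumptions 1 and 2 on which $x_k$ has no norm limit with probability at least $1-\delta$.*

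*In both parts, $X_i=H$ for $i>3$ and the sampling probabilities are fixed in advance. If $m=3$, the conclusions with the $q_k$ of MDPM hold for every rule for choosing the weights in Algorithm 1.*

The square root has a simple origin. We transfer a vector from one coordinate to the next in about $T$ steps, through a connection of conductance $G$. The transfer loses about $1/(GT)$ of the squared norm, and unscheduled projections lose about $qGT$. The choice $G=1/(T\sqrt q)$ makes both losses of order $\sqrt q$.

The difficulty is that the connection needs at least about $1/\sqrt q$ different settings. They must all be selectable with three projections, and their total leakage must be comparable to that of a single connection.

### 5.1 The Three Subspaces

Fix a large integer $t_0$ and numbers $\eta_t$, $t\ge t_0$, such that

$$t^{-2}\le\eta_t\le1,\qquad\eta_t/2\le\eta_{t+1}\le\eta_t. \tag{10}$$

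Put $G_t=2^{-t}/\eta_t$. Consecutive values of $G_t$ differ by a factor of at most $2$.

We define a countable set of nodes $v$ with masses $\nu(v)>0$. The space $H$ consists of the real functions on the nodes with

$$\|z\|^2=\sum_v\nu(v)z(v)^2<\infty.$$

There are *main nodes* $s_t$, $t\ge t_0$, of mass $1$. All other nodes are *auxiliary*.

**Links.** A *terminal* is a pair $(v,r)$ with $0\le r\le1$. Its value is $rz(v)$, and we identify $(v,1)$ with $v$. A *link* of type $ij$ and conductance $g$ between two terminals consists of a new *link node* $\ell$ of mass $g$ and two equations, called *edges*:

- an edge of color $i$, saying that $z(\ell)$ equals the value of the first terminal;
- an edge of color $j$, saying that $z(\ell)$ equals the value of the second terminal.

The types are $12$, $13$ and $23$. Link nodes are never used as terminals.

**Switches.** A *switch* consists of four links of equal conductance in series, joined at three new nodes $u,o,v$ called *junctions*:

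$$\text{left end}\ \overset{12}{\text{———}}\ u\ \overset{13}{\text{———}}\ o\ \overset{12}{\text{———}}\ v\ \overset{23}{\text{———}}\ \text{right end}.$$

**Trees.** For each $t\ge t_0$ we build two trees, said to belong to *epoch* $t$. The first has *source* $s_t$ and *root* $s_{t+1}$. The second has source $s_{t+1}$ and root $s_t$. Let $L=\lceil2\log_2t\rceil$.

In each tree, every binary string of length less than $L$ is a new *tree node*. A string $\sigma$ of length $L$ is a *leaf*, and stands for the terminal

$$(\text{source},r_\sigma),\qquad r_\sigma=\sum_{j=1}^L\sigma_j2^{-j}.$$

A switch of level $0$ joins the root to the empty string. For $1\le j\le L$, switches of level $j$ join each string of length $j-1$ to its two extensions. The left end of a switch is the end nearer the root. The conductance at level $j$ is

$$g_j=(3/2)^jG_t.$$

**Channels and masses.** Two switches share a *channel* if they belong to the same tree, have the same level and, at a positive level, append the same bit. Number the channels of epoch $t$ by $c=1,\ldots,4L+2$.

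Let $\lambda=\lceil\sqrt t\rceil$. Let $(A,A')=(\lfloor t/10\rfloor,\lfloor t/5\rfloor)$ for even $t$, and exchange the two numbers for odd $t$. Define

$$P_c=2^{A+2c\lambda},\qquad P'_c=2^{A'-2c\lambda}.$$

Since $c\lambda=o(t)$, these are integers between $2^{t/20}$ and $2^{t/4}$ when $t_0$ is large. In a switch of channel $c$, set

$$\nu(u)=G_tP_c2^\lambda,\qquad\nu(v)=G_tP'_c2^\lambda,\qquad\nu(o)=G_t2^{0.4t}.$$

Every tree node has mass $G_t2^{0.6t}$. Epoch $t$ has $O(t^2)$ nodes, and its conductances lie between $G_t$ and $2t^2G_t$.

For $i=1,2,3$, let $X_i$ be the set of $z\in H$ satisfying all edges of color $i$. Let $X_i=H$ for $i>3$.

For an edge $\varepsilon$ of conductance $g_\varepsilon$ between $\ell$ and $(v,r)$, write

$$\partial_\varepsilon z=z(\ell)-rz(v)=\langle\psi_\varepsilon,z\rangle,\qquad\psi_\varepsilon=\frac{\mathbf 1_\ell}{g_\varepsilon}-r\frac{\mathbf 1_v}{\nu(v)}.$$

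**Lemma 3 (Properties of the Network)** *If $t_0$ exceeds an absolute constant, then:*

*(a) Each $\Pi_i$ maps nonnegative functions to nonnegative functions.*

*(b) If $\varepsilon$ has color $i$, then $\psi_\varepsilon\in N_i$ and $\|\psi_\varepsilon\|^2\le2/g_\varepsilon$. Moreover,*

$$d_i(z)^2\le\mathcal D_i(z):=\sum_{\varepsilon\text{ of color }i}g_\varepsilon(\partial_\varepsilon z)^2.$$

*(c) If $v$ is an auxiliary node or the root of a tree of epoch $t$, then $\mathbf 1_v=\nu(v)\sum\pm\psi_\varepsilon$, where the sum is over $O(L)$ edges of that tree. In particular, $X=\{0\}$.*

*(d) Let $c$ be a channel of epoch $t$. Every switch of epochs $t-1,t,t+1$ outside that channel satisfies*

$$\nu(u)\le G_tP_c2^{-\lambda}\qquad\text{or}\qquad\nu(v)\le G_tP'_c2^{-\lambda}, \tag{11}$$

*where the right sides use the parameters of epoch $t$.*

**Proof** (a) Each link node has at most one edge of color $i$. So $X_i$ is the closed span of the following vectors: $\mathbf 1_v+\sum r\mathbf 1_\ell$ for each non-link node $v$, the sum being over its edges of color $i$; and $\mathbf 1_\ell$ for each link node with no such edge. These vectors are nonnegative and have disjoint supports.

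(b) Every terminal node has mass at least the conductance of each adjacent link, which bounds $\|\psi_\varepsilon\|$. To bound $d_i(z)$, change $z$ only at link nodes so that the edges of color $i$ hold.

(c) Follow the tree from $v$ to the all-zero leaf, whose value is always $0$. Every other terminal on this route has $r=1$. Telescoping gives $z(v)=\sum\pm\partial_\varepsilon z$ for every $z$, which is the stated identity. Every main node is a root, so $X=\{0\}$.

(d) Within epoch $t$, channels $c'<c$ satisfy the first inequality and channels $c'>c$ satisfy the second. If $t$ is even, then $P'_c=2^{t/5+o(t)}$, while switches of the neighboring epochs have $\nu(v)=G_t2^{t/10+o(t)}$. If $t$ is odd, the same comparison applies to $P_c$ and $\nu(u)$. ∎

### 5.2 Transfer between Two Main Nodes

**Lemma 4 (A Path of Small Cost)** *If $t_0$ exceeds an absolute constant, then for every $t\ge t_0$ there is a path from $\mathbf 1_{s_t}$ to $\kappa\mathbf 1_{s_{t+1}}$, with $\kappa\ge1/2$, that has at least $2^t$ steps and $\eta_t^2$-cost at most $C\eta_t$. Its word contains all three letters.*

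**Proof** Write $\eta=\eta_t$ and $G=G_t$, so that

$$2^t\eta^2G=\eta. \tag{12}$$

We write $\operatorname{poly}(t)$ for a quantity bounded by a fixed power of $t$. A quantity is *negligible* if it is $O(t^{-p})$ for every $p$. All these bounds are uniform over sequences satisfying (10).

**Step 1: The values at the main nodes.** The path consists of *rounds*, each using one of the two trees of epoch $t$. Let $a$ and $b$ be the values at the source and the root of that tree when the round begins. We will always have $0\le b\le a$. Choose a leaf $\sigma$ with $|r_\sigma-b/a|\le2^{-L}$. The round will make the change

$$(a,b)\longmapsto(a-r_\sigma\gamma,\ b+\gamma),\qquad|\gamma|\le2^{-0.3t}. \tag{13}$$

Start with the first tree and $(a,b)=(1,0)$. Use $\gamma=2^{-0.3t}$ until $a=b$. Then pass to the second tree, and use $\gamma=-2^{-0.3t}$ until $b=0$. In each half, shorten the last increment to meet the target exactly.

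In the first half, $a$ does not increase and $a+b$ does not decrease. So the common value at its end lies in $[1/2,1]$. In the second half, $a$ does not decrease and at most doubles. Hence all values lie in $[0,2]$, and the final value at $s_{t+1}$ is some $\kappa\ge1/2$. The number of rounds lies between $2^{0.3t}$ and $C2^{0.3t}$.

**Step 2: The word of a round.** An *$ij$-phase of length $P$* is the word $(ij)^P$, made of $P$ double steps. Let $W=2^{\lfloor0.3t\rfloor}$. We group phases as follows.

- A *block* for channel $c$ has two halves. The first consists of $W/P_c$ repetitions of a $12$-phase and a $13$-phase, each of length $P_c$. The second consists of $W/P'_c$ repetitions of a $12$-phase and a $23$-phase, each of length $P'_c$.
- The *slot of level $j$* consists of $n_j=\lceil2^{0.2t}/(j+1)^2\rceil$ blocks. Their channel is that of the level-$j$ switch on the route from the root to $\sigma$. We call it the *current channel*.
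- A *cycle* consists of the slots of levels $0,1,\ldots,L$.
- A round consists of $n_0$ cycles.

Call the steps in these phases *working steps*. Over the whole path, their number lies between $2^t$ and $C2^t$. At most $C2^t/(j+1)^2$ of them belong to slots of level $j$.

During the working steps the path is $z=\bar z+\zeta$. The *background* $\bar z$ is constant in each phase, and the *transport term* $\zeta$ carries out (13). Step 5 inserts additional steps between phases to change the background.

**Step 3: The background.** At $s_t$ and $s_{t+1}$, the background takes the values at the start of the round. It vanishes at the other main nodes, and at all auxiliary nodes outside epochs $t-1,t,t+1$.

In the tree being used, give a tree node $\tau$ of length $j$ the value of the leaf $\tau\sigma_{j+1}\cdots\sigma_L$. In the other trees of these three epochs, do the same with the all-zero leaf in place of $\sigma$. This has two consequences:

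- The end values of any level-$j$ switch differ by at most $2\cdot2^{-j}$.
- The end values of a switch in the current channel are equal if $j\ge1$. If $j=0$, they differ by $|b-r_\sigma a|\le2\eta$.

Now take a switch with left end value $y$ and right end value $y'$. Define $\bar z$ at its junctions by the first rule that applies.

1. If it belongs to the current channel, give $u,o,v$ the value $y$.
2. If it satisfies the first inequality in (11), give $o$ and $v$ the value $y'$. Give $u$ the value $y'$ in $13$-phases and $y$ otherwise.
3. If it satisfies the second inequality in (11), give $u$ and $o$ the value $y$. Give $v$ the value $y'$ in $23$-phases and $y$ otherwise.

By Lemma 3(d), one of the rules applies. Every link has an edge whose color occurs in the current phase. Give its link node the value that makes one such edge hold.

Under these rules, a link of the same type as the phase has equal terminal values. The only exception is the last link of the current level-$0$ switch, where they differ by at most $2\eta$. A link of another type has exactly one color in the phase, and that edge holds. So at every working step,

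$$\mathcal D_{i_k}(\bar z)\le4\eta^2G. \tag{14}$$

In each switch at most one edge fails, and a tree has $2^j$ switches of level $j$. Therefore

$$\sum_{i=1}^3\mathcal D_i(\bar z)\le CG\sum_{j\ge0}2^j(3/2)^j4^{-j}\le CG. \tag{15}$$

This is the purpose of the trees: the bound does not grow with the number of leaves.

**Step 4: The transport term.** Set $\zeta=0$ at the start of the round. In the slot of level $j$, consider the level-$j$ switch on the route to $\sigma$. Assign the phases of each block to its four links, from left to right, as follows: the $12$-phases of the first half, the $13$-phases, the $12$-phases of the second half, and the $23$-phases. Each link receives $W$ double steps per block.

Put $J_j=\gamma/(n_0n_jW)$, so that

$$|J_j|\le C(j+1)^22^{-t}=C(j+1)^2\eta G.$$

In each double step assigned to a link, add $-J_j\psi_\varepsilon$ to $\zeta$ for its left edge and $J_j\psi_\varepsilon$ for its right edge. Each addition is made at the letter that is the color of the edge, so it is a legal step of a path.

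Call $\nu(v)\zeta(v)$ the *charge* at $v$. A double step adds charge $J_j$ at the left terminal, removes charge $rJ_j$ at the right terminal $(v,r)$, and leaves the link node at zero. Over a round, each link on the route carries a total of $\gamma$. Hence at the end of the round

$$\zeta=\gamma\mathbf 1_{\rm root}-r_\sigma\gamma\mathbf 1_{\rm source},$$

which is (13). We absorb this into the main values of $\bar z$, without changing $z$.

Within the round, the charges at $u$ and $v$ return to zero after each pair of phases. The charge at $o$ returns to zero after each block, and that at a tree node after each cycle. Dividing the largest charges by the masses gives

$$|\zeta(u)|,|\zeta(v)|\le\frac{|J_j|}{G2^\lambda},\qquad|\zeta(o)|\le\frac{|J_j|W}{G2^{0.4t}},\qquad|\zeta(\tau)|\le\frac{|\gamma|}{n_0G2^{0.6t}}.$$

These values are negligible, and so are the values at the main nodes. In the middle of a double step, one link node has value $\pm J_j/g_j$. All other link nodes have value zero. Since $\eta\ge t^{-2}$, every working step of level $j$ satisfies

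$$\|\Delta_k\|^2+\sum_{i=1}^3\mathcal D_i(\zeta)\le CJ_j^2/g_j+C\eta^2G. \tag{16}$$

By Lemma 3(b), (12) and (14)–(16), the working steps cost at most

$$C2^t\eta^2G\Big(1+\sum_{j\ge0}(j+1)^2(2/3)^j\Big)\le C\eta.$$

**Step 5: Changing the background.** Between two phases, the background must change by a vector $f$ supported on auxiliary nodes, with entries at most $2$ in absolute value. The same is needed at the two ends of the path, where the auxiliary values are zero.

Let $\theta$ be the least positive integer such that every node in the support of $f$ has mass at most $\theta G$. By Lemma 3(b) and (c),

$$f=f_1+f_2+f_3,\qquad f_i\in N_i,\qquad\|f_i\|\le\operatorname{poly}(t)\,\theta\sqrt G.$$

Insert the word $(123)^\theta$, and add $f_i/\theta$ at each letter $i$. Every point visited is within $\operatorname{poly}(t)\sqrt G$ of a vector with bounded entries, supported on $s_t$, $s_{t+1}$ and the auxiliary nodes of three epochs. By Lemma 3(b), each inserted step costs at most $\operatorname{poly}(t)G$.

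It remains to count the inserted steps.

- Inside a slot, each boundary touches a $13$-phase or a $23$-phase. In the first case, only link nodes and the junctions $u$ of rule 2 change, so $\theta\le P_c2^{-\lambda}$. In the second case, similarly, $\theta\le P'_c2^{-\lambda}$. These bounds are $2^{-\lambda}$ times the length of the adjacent phase.
- Between slots of one round, the tree nodes do not change. So $\theta\le C2^{0.4t}$, while a slot has at least $2^{0.5t}/\operatorname{poly}(t)$ steps.
- Between rounds and at the two ends, $\theta\le C2^{0.6t}$, while a round has at least $2^{0.7t}$ steps.

Thus the inserted steps number a negligible fraction of $2^t$. Their cost is a negligible multiple of $2^tG=1/\eta\le t^2$, and so it is at most $C\eta$. ∎

### 5.3 Proof of Theorem 2

Choose a time $K$ with $q_K\le q_*$, where $q_*\le1/8$ is fixed below. Define

$$\eta_{t_0}=\max\{t_0^{-2},\sqrt{q_K}\},\qquad\eta_t=\max\{t^{-2},\sqrt{q_{K+2^{t-1}}},\ \eta_{t-1}/2\}\quad(t>t_0).$$

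These numbers satisfy (10). Use the network of Section 5.1 with $x_0=\mathbf 1_{s_{t_0}}$. By Lemma 3(b) and (c), $x^*=0$, and Assumption 2 holds with a bound $B$ depending only on $t_0$.

**The sampling law.** Sample uniformly before time $K$. From time $K$ on, concatenate the words of Lemma 4 for $t=t_0,t_0+1,\ldots$ into one word $(i_k)$. Draw independently with

$$P(\omega_{k,j}=i)=\frac{\rho_k}m+(1-\rho_k)\mathbf 1\{i=i_k\}.$$

Assumption 1 holds. We check (7) with $q=q_k$.

- For ICPM and ICAPM, the mean weights are the sampling probabilities.
- For MDPM, each index other than $i_k$ occurs in the batch with probability $q_k$. With probability at least $\frac12-2q_k\ge\frac14$, the only nontrivial set in the batch is $X_{i_k}$. On this event $x_{k+1}=\Pi_{i_k}x_k$, so we may record the weight as being on $i_k$ even if there is a tie at distance zero.
- For $m=3$ and arbitrary weights, the batch consists only of $i_k$ with probability at least $1-2q_k$. Each other index has mean weight at most $q_k$.

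Let $k_t$ be the time at which the word of epoch $t$ begins. Then $k_{t_0}=K$, and $k_t\ge K+2^{t-1}$ for $t>t_0$. Hence $q_k\le\eta_t^2$ throughout epoch $t$.

**Combining the epochs.** By Lemma 3(a), the maps $T_k$ preserve nonnegativity. Put $\alpha_t=x_{k_t}(s_t)\ge0$. Then $x_{k_t}\ge\alpha_t\mathbf 1_{s_t}$ coordinatewise.

Start $y$ from $\mathbf 1_{s_t}$ at time $k_t$, and apply to it the same realized maps $T_k$. Then $x_k\ge\alpha_ty_k$ throughout the epoch. Lemmas 2 and 4 give

$$\mathbf E[\alpha_{t+1}\mid\mathscr F_{k_t}]\ge(1-C_1\eta_t)\alpha_t$$

for an absolute constant $C_1$. Take $q_*$ small and $t_0$ large, so that $C_1\eta_t\le1/2$ for all $t$.

For $t>t_0$, the definition of $\eta_t$ and the monotonicity of $q_j$ imply

$$\eta_t\le\frac{\eta_{t-1}}2+t^{-2}+2\sum_{2^{t-2}\le j<2^{t-1}}\frac{\sqrt{q_j}}{j+1}.$$

If $k_t\le k<k_{t+1}$, then $\|x_k\|\ge\alpha_{t+1}$, because the norm is nonincreasing. Therefore, for $k\ge K$,

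$$\mathbf E\|x_k\|\ge\mathbf E[\alpha_{t_0}]\exp\Big(-C\Big[\frac1{t_0}+\sqrt{q_K}+\sum_{2^{t_0-1}\le j<k}\frac{\sqrt{q_j}}{j+1}\Big]\Big). \tag{17}$$

**Proof of (a)** Take $K=0$, so that $\alpha_{t_0}=1$. Let $t_0$ be a sufficiently large absolute constant. Then $B$ is bounded by an absolute constant. Since $\sqrt{q_0}\le S_k$ for $k\ge1$, the claim follows from (17). The case $k=0$ is trivial.

**Proof of (b)** Here $q_k\to0$. First choose $K$ so that $q_K$ is small, and then choose $t_0$ large. The exponential in (17) can thus be made arbitrarily close to $1$, uniformly in $k$. By nonexpansiveness and Lemma 3(b),

$$|1-\alpha_{t_0}|\le\|x_K-x_0\|\le K\max_id_i(x_0)\le K\operatorname{poly}(t_0)2^{-t_0/2}.$$

So we can arrange that $\mathbf E[\lim_k\|x_k\|]\ge1-\delta$. As $\|x_k\|\le1$, the limit is positive with probability at least $1-\delta$.

By (4), $\sum_{k\ge K}\bar w_{k,i_k}d_{i_k}(x_k)^2<\infty$ almost surely. Each of the three letters occurs infinitely often, with $\bar w_{k,i_k}\ge1/4$. Any norm limit of $x_k$ would therefore lie in $X=\{0\}$. This is impossible when $\lim_k\|x_k\|>0$. ∎

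### 5.4 A Brief Summary

For constant $\rho$ and $M$, define the *worst-case exponent* $\beta$ of a scheme as the supremum of the numbers $p$ such that $\mathbf E[e^2(x_k)]=O(k^{-p})$ on every instance satisfying Assumptions 1 and 2. The implied constant may depend on the instance.

**Theorem 3 (Square-Root Law)** *Let $m\ge3$ and $\rho_k\le1/2$. Fix one of ICPM, ICAPM and MDPM, with $q_k$ nonincreasing.*

*(a) The iterates converge in norm almost surely on every instance satisfying Assumption 1 if and only if*

$$\sum_{k\ge0}\frac{\sqrt{q_k}}{k+1}=\infty.$$

*(b) If $\rho_k$ and $M_k$ are constant, so that $q_k=q$, then $\sqrt q/16\le\beta\le C\sqrt q$.*

**Proof** Part (a) combines Theorem 1 and Theorem 2(b). For constant $q$ we have $S_k=\sqrt q\,(\log k+O(1))$. So Theorem 1 gives the lower bound on $\beta$, and Theorem 2(a) gives the upper bound when $q\le q_*$.

For $q>q_*$ it suffices to show that $\beta\le4$, whatever the weights. We use a standard example, as in [13]. Let $H$ be an orthogonal sum of planes indexed by $j\ge1$. In plane $j$, let $X_1$ and $X_2$ be lines at angle $2^{-j}$, and let $x_0$ have a component of length $4^{-j}$ along $X_1$. Let all other sets be $H$.

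The multipliers in plane $j$ have norm $O(2^{-j})$, so Assumption 2 holds. After $k$ steps, component $j$ has moved by at most $k2^{-j}4^{-j}$. Choosing $2k\le2^j<4k$ gives $\|x_k\|\ge1/(32k^2)$. ∎

| Scheme | Worst-case exponent (constant $\rho$, $M$) | Series that must diverge for convergence |
|---|---|---|
| ICPM | $\Theta(\sqrt{\rho/m})$ | $\sum\sqrt{\rho_k}/(k+1)$ |
| ICAPM, any batch size | $\Theta(\sqrt{\rho/m})$ | $\sum\sqrt{\rho_k}/(k+1)$ |
| MDPM | $\Theta(\min\{1,\sqrt{M\rho/m}\})$ | $\sum\min\{1,\sqrt{M_k\rho_k/m}\}/(k+1)$ |

Table 1: Results for $m\ge3$, $\rho_k\le1/2$ and nonincreasing $q_k$.

**About the parameters.** Some restriction on $\rho$ is necessary, because $\rho=1$ means uniform sampling and Proposition 1 then applies. Three sets are also necessary for ICPM, which on two sets only repeats steps of alternating projections. Under linear regularity, Lemma 1 shows that $\sum q_k=\infty$ is already enough for convergence. Removing regularity moves the threshold from roughly $1/k$ to roughly $(\log k)^{-2}$.

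**Special case when $H=\Re^n$.** Only the first $O(\log k)$ epochs are used by time $k$, so the lower bound has a finite-dimensional form.

**Corollary 1 (Exponential Cost of a Constant Bias)** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $m$, there are $m$ subspaces of $\Re^n$ with $n=O(m^{3/2})$, and a starting point with $e(x_0)=1$ and $B\le C$, for which:*

*(a) Under some sampling law with $\rho=1/2$, ICPM and ICAPM with any batch sizes have $\mathbf E[e(x_k)]\ge1/2$ for all $k\le\exp(c_0\sqrt m)$.*

*(b) Under uniform sampling, they reach $\mathbf E[e(x_k)]\le1/4$ in $O(m)$ steps.*

*(c) Under every sampling law with $\rho=1/2$, MDPM with $M=m$ reaches $\mathbf E[e(x_k)]\le1/4$ using $O(m)$ projections.*

**Proof** Apply Theorem 2(a) with $q=1/(2m)$. Its bound is at least $1/2$ in the stated range if $c_0$ is small. Delete all epochs after the one containing the last time in that range, together with the unused main nodes. The proof is unchanged for the remaining epochs, since deletion only removes terms from the cost estimates. There remain $O(\sqrt m)$ epochs, and epoch $t$ has $O(t^2)$ nodes. This proves (a).

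Part (b) follows from Proposition 1. Part (c) follows from (8) with $\xi=0$ and $q\ge1-e^{-1/2}$. ∎

By Theorem 1, $\exp(O(\sqrt m))$ steps always suffice in the setting of (a).

## 6 Conclusion

For affine feasibility without linear regularity, with $m\ge3$, $\rho_k\le1/2$ and nonincreasing $q_k$, the series $\sum\sqrt{q_k}/(k+1)$ decides whether nearly unbiased projection methods always converge. With constant parameters and multipliers, $\sqrt q$ is also the order of the worst-case exponent. Averaging a larger batch does not change this order, while taking the most distant member does.

We have not determined the best constant in the exponent. Nonmonotone sequences $q_k$ and the effect of gradient steps are also not treated here.

## A Deterministic Products with Short Gaps

Sakai [10] proved norm convergence when every subspace occurs in every window of some fixed length. Theorem 2 shows that the fixed length cannot be replaced by an arbitrary power of $\log k$.

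**Corollary 2 (Divergence with Polylogarithmic Gaps)** *For every $\epsilon>0$ there are three closed subspaces of a Hilbert space, a starting point and a deterministic order of projections whose iterates have no norm limit, although for all large $k$ each subspace occurs between times $k$ and $k+(\log k)^{3+\epsilon}$.*

**Proof** Apply Theorem 2(b) to ICPM with $m=3$, $\delta=1/2$ and $\rho_k=\frac12(\log(k+3))^{-2-\epsilon/2}$. The probability that a given index is absent from the stated window is at most $\exp(-\Omega((\log k)^{1+\epsilon/2}))$, which is summable in $k$. By the Borel–Cantelli lemma, almost every order has the required gaps. With probability at least $1/2$, its iterates also have no norm limit. ∎
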